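\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Drel}{D^{\mathrm{rel}}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\ov}{ov}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{On Monge--Kantorovich Duality\\ and the Concentration of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
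\maketitle

\section{Introduction}

This article starts from two counterexamples of Beiglb\"ock, L\'eonard and
Schachermayer \cite{BLS}: a dual optimizer with a non-trivial singular part, and
a duality gap which survives the relaxation of the dual problem. In both, the
cost is infinite off the orbits of an irrational rotation. Infinite costs are
also the rule in infinite dimensions. On Wiener space, for instance, two
independent paths are almost surely at infinite Cameron--Martin distance. One
would therefore like to know on which spaces such counterexamples can occur.

We answer this question for every Polish space with a reference probability
measure and a lower semi-continuous distance $d$ which may take the value
$\infty$. \emph{The duality theory holds for all Borel costs which are finite
exactly where $d$ is, and all absolutely continuous marginals admitting a plan
of finite cost, if and only if the space has the concentration of measure
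property.} No rate of concentration is needed, and no linear, product or
curvature structure. Moreover, a single cost decides the matter. If the
quadratic cost $d^2$ always has dual optimizers, then all these Borel costs have
dual optimizers and none of them has a duality gap.

\medskip

The paper has three parts. The first, section 2, is elementary. We show that
both phenomena of \cite{BLS} occur for one short example on the infinite
discrete cube. We then review what is known and state the main result,
Theorem \ref{main}.

\medskip

The second part, sections 3 and 4, contains the proof. In section 3 we show that
a space fails to be concentrated precisely when the cube can be found in it. The
delicate direction is that concentration excludes the cube, since a Borel cost
need not be bounded on the balls of $d$. It rests on a lemma about coin tossing:
a fair bit can be protected against an opponent who sees all the coins and may
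then turn over any set from a given compact family of finite sets. In section 4
we derive the duality theory from the absence of the cube.

\medskip

Section 5 applies the theorem. The duality theory holds on Wiener space. It
holds on an infinite product if and only if the factor satisfies the Poincar\'e
inequality. On the configuration space of a Poisson process it fails, and there
even the quadratic cost need not have dual optimizers.

\section{The case of the cube}\label{s2}

We first fix the notation. Let $\mu,\nu$ be Borel probability measures on a
Polish space $X$, let $\Pi(\mu,\nu)$ be the set of transport plans, and let
$c:X\times X\to[0,\infty]$ be Borel. A plan $\pi$ is \emph{finite} if
$\int c\,d\pi<\infty$. Writing $\phi\oplus\psi$ for $\phi(x)+\psi(y)$, put
\[
P=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,\qquad
D=\sup\Big\{\int\phi\,d\mu+\int\psi\,d\nu:\ \phi\oplus\psi\le c\Big\},
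\]
where $\phi,\psi:X\to[-\infty,\infty)$ are integrable Borel functions. The
relaxed dual value $\Drel$ is defined in the same way, except that
$\phi\oplus\psi\le c$ is required only almost surely for each finite plan. Thus
$D\le\Drel\le P$.

For a finite plan $\pi_0$, let $P^{(\pi_0)}$ be the infimum of the cost over the
plans dominated by a multiple of $\pi_0$. Let $L^1_S(\pi_0)$ be the closure in
$L^1(\pi_0)$ of the sums $\phi\oplus\psi$ of integrable functions. A
\emph{regular optimizer} for $\pi_0$ is an element $h\in L^1_S(\pi_0)$ with
\[
h\le c\quad\pi_0\text{-a.s.},\qquad \int h\,d\pi_0=P^{(\pi_0)}.
\]
By \cite[Theorem 2.2]{BLS}, see also \cite{BLSmax}, these two conditions can
always be met in the bidual $L^1_S(\pi_0)^{**}$. This bidual intersects
$L^1(\pi_0)$ in $L^1_S(\pi_0)$. So if there is no regular optimizer, every
optimizer in the bidual has a non-zero singular part.

\medskip

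Let $C=\{0,1\}^{\N}$, where $\N=\{1,2,\dots\}$, and let $\beta$ be the law of
fair coin tossing. We identify points of $C$ with subsets of $\N$, write $\sd$
for the symmetric difference, and denote by $G\subseteq C$ the countable group
of finite sets. Note that $\beta$ is the only $G$-invariant probability measure
on $C$. For $a,a'\in C$ put
\[
w_N(a,a')=\sum_{n\le N}(a'_n-a_n),\qquad N\ge0.
\]
If $a\sd a'\in G$, this sequence is eventually constant, with limit $w(a,a')$.

\begin{example}\label{cube}
Let $X=C$, $\mu=\nu=\beta$, and
\[
\bar c(a,a')=
\begin{cases}
0,&\text{if $a'$ arises from $a$ by changing a single $1$ into $0$},\\
1+\max_{N\ge0}w_N(a,a'),&\text{for all other pairs with }a\sd a'\in G,\\
\infty,&\text{if }a\sd a'\notin G.
\end{cases}
\]
Then the following assertions hold.
\begin{enumerate}
\item $P=1$, while $D=\Drel=0$.
\item There is a finite plan $\bar\pi_0$ with $P^{(\bar\pi_0)}=1$ which has no
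regular optimizer.
\end{enumerate}
\end{example}

\begin{proof}
Let $\sigma_0$ be the law of $(a,a)$ and $\sigma_k$ the law of $(a,a\sd\{k\})$,
where $a$ has law $\beta$. For each $k\ge0$ we have $\bar c=1+w$,
$\sigma_k$-a.s., and the cost of $\sigma_k$ is $1$.

(i) Wherever $\bar c$ is finite we have $w_N\le\bar c$ and $1+w\le\bar c$. If
$\pi$ is a finite plan, then $\int w_N\,d\pi=0$ for every $N$, and Fatou's lemma
gives $\int w\,d\pi\ge0$. Hence $P=1$. If $\phi,\psi$ are integrable and
$\phi\oplus\psi\le\bar c$ holds $\sigma_k$-a.s., integration over $\{a_k=1\}$
yields
\[
\int_{\{a_k=1\}}\phi\,d\beta+\int_{\{a_k=0\}}\psi\,d\beta\le0 .
\]
As $k\to\infty$, the left side tends to
$\frac12(\int\phi\,d\beta+\int\psi\,d\beta)$. Hence $\Drel=D=0$.

(ii) We use Ornstein's coupling (see \cite{Lind}). Toss $a$ and $a'$
independently until the recurrent random walk $w_N(a,a')$ first reaches $1$, and
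use the same coins for both from then on. The law $\tau$ of $(a,a')$ is a plan,
and $\tau$-a.s.\ we have $w=1$ and $\bar c=2$. Put
\[
\bar\pi_0=\tfrac12\tau+\sum_{k\ge0}2^{-k-2}\sigma_k .
\]
This plan is finite, and $P^{(\bar\pi_0)}=1$. Suppose that $h$ is a regular
optimizer. An element of $L^1_S(\bar\pi_0)$ has the same integral under all
plans dominated by a multiple of $\bar\pi_0$. Thus
$\int h\,d\tau=\int h\,d\sigma_k=1$, and $h\le\bar c$ forces $h=1+w$,
$\sigma_k$-a.s., for all $k\ge0$.

Choose real functions with $\phi_j\oplus\psi_j\to h$, $\bar\pi_0$-a.s. For all
$a$ in a $G$-invariant set of full measure, and all $k$, we get
\[
\phi_j(a)+\psi_j(a)\to1,\qquad
\psi_j(a\sd\{k\})-\psi_j(a)\to w(a,a\sd\{k\}).
\]
Changing one digit at a time gives $\phi_j(a)+\psi_j(a')\to1+w(a,a')$ for these
$a$ and all $a'$ with $a\sd a'\in G$. So $h=2$, $\tau$-a.s., which contradicts
$\int h\,d\tau=1$.
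\end{proof}

The mechanism in (ii) is that of \cite[Example 3.1]{BLS}, which in turn goes
back to \cite{AmPr}. The mass which is lost in the limit is here the familiar
defect of a stopped random walk that is not uniformly integrable.

\medskip

We return to general $\mu,\nu,c$ and suppose that there is a finite plan $\pi$.
Let $\phi,\psi:X\to[-\infty,\infty)$ be Borel functions with
$\phi\oplus\psi\le c$, and let $\phi^M,\psi^M$ be their truncations to $[-M,M]$.
The positive and negative parts of $\phi^M\oplus\psi^M$ increase to those of
$\phi\oplus\psi$. Hence $\phi^M\oplus\psi^M\le c$, bounded functions suffice in
the definition of $D$, and, as in \cite[Lemma 1.1]{BeSc},
\begin{equation}\label{trunc}
\int\phi\oplus\psi\,d\pi
=\lim_{M\to\infty}\Big(\int\phi^M\,d\mu+\int\psi^M\,d\nu\Big)\le D.
\end{equation}
In particular the left side does not depend on the finite plan $\pi$. We call
$\phi,\psi$ \emph{dual optimizers} if it equals $D$. A plan is \emph{strongly
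cyclically $c$-monotone} if it is carried by $\{\phi\oplus\psi=c\}$ for some
such pair with $\phi\oplus\psi\le c$. The example bears on three questions.

\medskip\noindent
{\bf (DG)} Is $P=D$, or at least $P=\Drel$?

\medskip\noindent
{\bf (D)} Are there dual optimizers, and do they certify the optimal plans?

\medskip\noindent
{\bf (S)} If $P^{(\pi_0)}=P$, is there an optimizer for $\pi_0$ without singular
part?

\medskip\noindent
The proviso in (S) says that $\pi_0$ is rich enough to see the value of the
problem. It holds for a suitable countable mixture of a minimizing sequence.

\medskip

Let us recall what is known. Concerning (DG), Kellerer \cite{Kell} proved $P=D$
for lower semi-continuous costs and for bounded Borel costs. Beiglb\"ock and
Schachermayer \cite{BeSc} answered (DG) and (D) affirmatively for Borel costs
which are $\mu\otimes\nu$-a.s.\ finite and admit a finite plan. For arbitrary
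Borel costs the gap can be closed by changing the primal problem, either by
passing to partial transports \cite{BLSgen} or by rectifying the cost
\cite{BePr}. For the original problem, the answers to (S) and to both parts of
(DG) are negative in general, by \cite[Example 3.1 and Proposition 4.3]{BLS}.

Concerning (D) for costs which are infinite on a large set, there are sufficient
conditions which ask that mass can be exchanged along finite chains; see
\cite{BGMS,BiCa} and, for continuous costs, \cite{ASW}. On Wiener space, Feyel
and \"Ust\"unel \cite{FeUs} treated the squared Cameron--Martin distance, and
Cavalletti \cite{Cava} the Monge problem for the distance itself. Their
arguments use the particular form of the cost.

\medskip

Our setting is as follows. Let $X$ be Polish, let $\gamma$ be a Borel
probability measure on $X$, and let $d:X\times X\to[0,\infty]$ be lower
semi-continuous, symmetric, zero on the diagonal, and subject to the triangle
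inequality. This includes the extended Polish spaces of \cite{AGS}. Then
\[
R=\{(x,y):d(x,y)<\infty\}
\]
is an equivalence relation, and we call $x,y$ \emph{related} if $(x,y)\in R$.
Let $\cI$ be the $\sigma$-algebra of Borel sets which are unions of equivalence
classes. For a probability measure $\lambda$ and Borel sets $A,B$, define the
\emph{overlap}
\[
\ov_\lambda(A,B)=\int\lambda(A\,|\,\cI)\wedge\lambda(B\,|\,\cI)\,d\lambda .
\]

\begin{definition}
The space $(X,d,\gamma)$ is \emph{concentrated} if
\[
\alpha(r):=\sup\{\ov_\gamma(A,B):\ d>r\text{ on }A\times B\}\longrightarrow0
\qquad(r\to\infty).
\]
A transport problem $(\mu,\nu,c)$ is \emph{admissible} if $\mu,\nu\ll\gamma$,
the cost $c:X\times X\to[0,\infty]$ is Borel with $\{c<\infty\}=R$, and there is
a finite plan.
\end{definition}

In most examples $\gamma$ is \emph{ergodic}, i.e.\ trivial on $\cI$. Then
$\ov_\gamma(A,B)=\gamma(A)\wedge\gamma(B)$, and we recover the usual
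concentration property in its weakest form: the distance between two sets of
measure at least $\eps$ is bounded in terms of $\eps$.

\begin{theorem}\label{main}
For $(X,d,\gamma)$ as above, the following are equivalent.
\begin{enumerate}
\item The space $(X,d,\gamma)$ is concentrated.
\item $P=D$ in every admissible problem.
\item $P=\Drel$ in every admissible problem.
\item Every admissible problem has dual optimizers.
\item In every admissible problem, each optimal plan is strongly cyclically
$c$-monotone.
\item In every admissible problem, each finite plan $\pi_0$ with
$P^{(\pi_0)}=P$ has a regular optimizer.
\item There is a lower semi-continuous cost $c$ with $\{c<\infty\}=R$ such that
every admissible problem with this cost has dual optimizers.
\end{enumerate}
If the space is concentrated and $\gamma$ is ergodic, then (ii)--(vi) remain
true when the requirement $\{c<\infty\}=R$ is weakened to
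$\{c<\infty\}\supseteq R$.
\end{theorem}

The lower semi-continuity of $d$ cannot be dropped. On the cube, put $d(a,a')=1$
if $a\ne a'$ and $a\sd a'\in G$, and $d(a,a')=\infty$ if $a\sd a'\notin G$. This
Borel distance has $\alpha(1)=0$ by the zero-one law, and yet Example \ref{cube}
is admissible for it.

\section{Spaces without concentration}\label{s3}

We begin with two remarks on measurability. If $K$ is compact, then $d(\cdot,K)$
is lower semi-continuous. Hence, for $\sigma$-compact $K$, the set $[K]$ of
points related to some point of $K$ belongs to $\cI$.

Secondly, let $f$ be a Borel function which takes equal values at related points
of a Borel set $X_0$ with $\lambda(X_0)=1$. Then $f$ agrees $\lambda$-a.s.\ with
an $\cI$-measurable function. Indeed, if $K\subseteq X_0\cap\{f>t\}$ is
$\sigma$-compact and of the same measure as $\{f>t\}$, then $[K]=\{f>t\}$ up to
a null set.

We always use $\cI$-measurable versions of conditional expectations, so that
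they are constant on every class. A \emph{partial transport} from one finite
measure to another is a measure carried by $R$ whose marginals are dominated by
the two given measures. The next lemma shows that $\ov_\lambda(A,B)$ is the
largest mass of a partial transport from $\lambda|_A$ to $\lambda|_B$. For
statements of this type see \cite{Thor,Jaff}.

\begin{lemma}\label{coupling}
Let $\lambda$ be a probability measure and $f,g\in L^1_+(\lambda)$. The mass of
a partial transport from $f\lambda$ to $g\lambda$ has the maximum
$\int\E_\lambda[f|\cI]\wedge\E_\lambda[g|\cI]\,d\lambda$.
\end{lemma}

\begin{proof}
The stated number is the minimum over $I\in\cI$ of
$\int_{I^c}f\,d\lambda+\int_Ig\,d\lambda$. It is an upper bound, since
$R\subseteq(I\times I)\cup(I^c\times I^c)$.

Conversely, keep adding partial transports between what remains of the two
measures, each time of at least half the largest possible mass. Their sum
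$\sigma$ leaves remainders $\mu',\nu'$ between which there is no non-zero
partial transport. We now use Kellerer's lemma (\cite{Kell},
\cite[Lemma A.1]{BLSgen}): a Borel set which is null for all plans with two
given marginals is contained in $(N_1\times X)\cup(X\times N_2)$, where
$N_1,N_2$ are null for the respective marginals. Applied to the normalized
remainders, it gives $\sigma$-compact sets $K,L$ carrying $\mu',\nu'$ with
$R\cap(K\times L)=\emptyset$. This is trivial if one of the remainders vanishes.
For $I=[K]$ we have $\mu'(I^c)=\nu'(I)=0$, so that
$\|\sigma\|=\int_{I^c}f\,d\lambda+\int_Ig\,d\lambda$.
\end{proof}

\begin{definition}
Let $\lambda$ be a Borel probability measure on $X$.
\begin{description}
\item[(a)] A sequence of Borel functions $u_n$ is \emph{eventually invariant}
for $\lambda$ if there is a Borel set $X_0$ with $\lambda(X_0)=1$ such that, for
any related $x,y\in X_0$, we have $u_n(x)=u_n(y)$ for all but finitely many $n$.
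A sequence of sets is eventually invariant if its sequence of indicators is.
\item[(b)] The measure $\lambda$ \emph{carries a cube} if there are a Borel map
$\theta:X\to C$, a Borel set $X_0$ with $\lambda(X_0)=1$, and plans
$Q^g\in\Pi(\lambda,\lambda)$, $g\in G$, such that
\begin{align}
&\theta(x)\sd\theta(y)\in G\quad\text{for all related }x,y\in X_0,\label{C1}\\
&Q^g\text{ is carried by }\{(x,y)\in R:\theta(y)=\theta(x)\sd g\}.\label{C2}
\end{align}
\end{description}
\end{definition}

\begin{proposition}\label{dich}
The following are equivalent.
\begin{enumerate}
\item The space $(X,d,\gamma)$ is not concentrated.
\item There are a probability measure $\lambda\ll\gamma$ and sets $E_n$,
eventually invariant for $\lambda$, with $\limsup_n\ov_\lambda(E_n,E_n^c)>0$.
\item Some probability measure $\lambda\ll\gamma$ carries a cube.
\end{enumerate}
In addition, suppose that $\lambda$ carries a cube and that $c$ is a lower
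semi-continuous cost with $\{c<\infty\}=R$. Then, for all $r,\eps>0$, there are
disjoint Borel sets $A,B$ with
\begin{equation}\label{sep}
c>r\ \text{ on }(A\times B)\cup(B\times A),\qquad
\ov_\lambda(A,B)>\tfrac12-\eps .
\end{equation}
\end{proposition}

For an ergodic action of a countable group, (ii) expresses the failure of strong
ergodicity, and (ii)$\Rightarrow$(iii) corresponds to a theorem of Jones and
Schmidt \cite{JoSc}, whose idea we follow. For such actions, strong ergodicity
is known to be equivalent to a form of expansion \cite{LVZ}. Concentration
estimates have also been used to prove ergodicity properties of particular
uncountable relations \cite{LaZa}. The main point here is the implication
(iii)$\Rightarrow$(i), which we prove for an arbitrary lower semi-continuous
distance. Its difficulty is that \eqref{C1} gives no bound on the number of
digits of $\theta$ which change within a ball of $d$.

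Before proving the proposition, we use it to obtain the negative half of Theorem
\ref{main}.

\begin{proposition}\label{transplant}
Suppose that $\lambda\ll\gamma$ carries a cube. Then there is an admissible
problem $(\lambda,\lambda,c)$ with $P=1$ and $D=\Drel=0$, in which some finite
plan $\pi_0$ with $P^{(\pi_0)}=1$ has no regular optimizer. The identity plan is
optimal, but not strongly cyclically $c$-monotone.
\end{proposition}

\begin{proof}
By \eqref{C2} the measure $\theta_\#\lambda$ is $G$-invariant, so it equals
$\beta$. Disintegrate $\lambda=\int\lambda_a\,d\beta(a)$ and
$Q^g=\int Q^g_a\,d\beta(a)$ with respect to $a=\theta(x)$. By uniqueness of
disintegration, $Q^g_a\in\Pi(\lambda_a,\lambda_{a\sd g})$ for almost all $a$ and
all $g$. For $\bar\pi\in\Pi(\beta,\beta)$ carried by $\{a\sd a'\in G\}$, define
its \emph{lift}
\[
\pi=\int Q_a^{a\sd a'}\,d\bar\pi(a,a').
\]
This is a plan in $\Pi(\lambda,\lambda)$, it is carried by $R$, and its image
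under $\theta\times\theta$ is $\bar\pi$. For $\phi,\psi\in L^1(\lambda)$ we have
\begin{equation}\label{cond}
\E_\pi[\phi\oplus\psi\,|\,\theta(x)=a,\ \theta(y)=a']=\bar\phi(a)+\bar\psi(a'),
\end{equation}
where $\bar\phi(a)=\int\phi\,d\lambda_a$ and $\bar\psi(a)=\int\psi\,d\lambda_a$.

Let $c(x,y)=\bar c(\theta(x),\theta(y))$ for related $x,y\in X_0$, let $c=1$ on
the rest of $R$, and let $c=\infty$ off $R$. By \eqref{C1} we have
$\{c<\infty\}=R$. The identity plan costs $1$, and each finite plan projects to
a plan of the same cost on the cube. Hence $P=1$.

Let $(\phi,\psi)$ be feasible for the relaxed dual problem. Applying
\eqref{cond} to the lifts of the finite plans of Example \ref{cube}, we see that
$(\bar\phi,\bar\psi)$ is feasible for the relaxed dual problem on the cube, with
the same value. Hence $\Drel=D=0$. By \eqref{trunc}, a plan of cost $1$ then
cannot be strongly cyclically $c$-monotone.

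Finally let $\pi_0$ be the lift of $\bar\pi_0$. The lift of $\sigma_0$ is
dominated by $4\pi_0$, so $P^{(\pi_0)}=1$. By \eqref{cond}, conditional
expectation maps $L^1_S(\pi_0)$ into $L^1_S(\bar\pi_0)$. It would take a regular
optimizer for $\pi_0$ to one for $\bar\pi_0$, and there is none.
\end{proof}

In the next statement the cost is prescribed, and only the marginals are at our
disposal.

\begin{proposition}\label{noatt}
Suppose that $\lambda\ll\gamma$ carries a cube, and let $c$ be any lower
semi-continuous cost with $\{c<\infty\}=R$. Then some admissible problem with
cost $c$ has no dual optimizers.
\end{proposition}

\begin{proof}
Suppose the contrary. Let $\cM$ be the set of pairs $(\mu,\nu)$ of measures
$\mu,\nu\le\lambda$ of equal mass which have a coupling of cost at most $1$. It
contains $(0,0)$. By Prokhorov's theorem and lower semi-continuity, it is
complete for the total variation norm.

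For lower semi-continuous costs there is an optimal plan, and $P=D$ \cite{Kell}.
After normalizing the mass, our assumption therefore gives, for each
$(\mu,\nu)\in\cM$, a coupling $\pi$ of cost at most $1$ and Borel functions
$\phi,\psi:X\to[-\infty,\infty)$ with
\begin{equation}\label{slack}
\phi\oplus\psi\le c\ \text{ everywhere},\qquad
\phi\oplus\psi=c\quad\pi\text{-a.s.}
\end{equation}
Let $\cM_k$ consist of the pairs for which this can be achieved with
$\lambda(\phi\ge k)+\lambda(\psi\ge k)<\frac16$. Then $\cM=\bigcup_k\cM_k$. We
shall contradict Baire's theorem by showing that each $\cM_k$ is nowhere dense.

\medskip\noindent{\bf Step 1: a plan with freedom in its potentials.}
Fix $k$ and a non-empty open set $O\subseteq\cM$. Take a pair in $O$, and
$\pi_0,\phi_0,\psi_0$ as in \eqref{slack}. Restrict $\pi_0$ to
$\{|\phi_0(x)|\le M,\ |\psi_0(y)|\le M\}$ and multiply it by $1-\delta$, with
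$M$ so large and $\delta>0$ so small that the marginals stay in $O$. Truncate
$\phi_0,\psi_0$ to $[-M,M]$. Then \eqref{slack} still holds, and $c\le2M$,
$\pi_0$-a.s.

Put $t=k+M$, and choose $A,B$ as in \eqref{sep} with $r=2M+2t$ and
$\eps<\frac16$. Let $\pi'$ be the restriction of $\pi_0$ to
$(A\times A)\cup(B\times B)$. Since $\lambda(A\cup B)>1-2\eps$, and $\pi_0$
charges neither $A\times B$ nor $B\times A$, we have
$\|\pi_0-\pi'\|\le4\eps$. So the marginals $(\mu',\nu')$ of $\pi'$ lie in $O$ if
$\eps$ is small. Define
\[
(\phi',\psi')=
\begin{cases}
(\phi_0+t,\ \psi_0-t)&\text{on }A,\\
(\phi_0-t,\ \psi_0+t)&\text{on }B,\\
(-M-t,\ -M-t)&\text{elsewhere}.
\end{cases}
\]
By the choice of $r$, the triple $\pi',\phi',\psi'$ satisfies \eqref{slack}.
Moreover $\phi'\ge k$ on $A$ and $\psi'\ge k$ on $B$.

\medskip\noindent{\bf Step 2: a small flow from $A$ to $B$.}
By Lemma \ref{coupling} there is a partial transport $\sigma$ from $\lambda|_A$
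to $\lambda|_B$ of mass greater than $\frac13$. Restricting it to a sublevel set
of $c$, we may assume that its cost is finite. Let $\sigma_1,\sigma_2$ be its
marginals. Owing to the factor $1-\delta$, the pair
$(\mu'+\eta\sigma_1,\nu'+\eta\sigma_2)$ lies in $\cM$, and hence in $O$, for
some small $\eta>0$. Consider any $(\mu,\nu)\in\cM$ with
\begin{equation}\label{ball}
\|\mu-\mu'-\eta\sigma_1\|+\|\nu-\nu'-\eta\sigma_2\|<\eta/6,
\end{equation}
and any $\pi,\phi,\psi$ satisfying \eqref{slack} for this pair. Put
$S=\{\phi>\phi'\}$ and $T=\{\psi<\psi'\}$.

Under $\pi$ we have $\phi\oplus\psi\ge\phi'\oplus\psi'$, so $y\in T$ implies
$x\in S$. Thus $\nu(T)\le\mu(S)$. Under $\pi'$ the reverse inequality holds, so
$x\in S$ implies $y\in T$. Thus $\mu'(S)\le\nu'(T)$. Subtracting and using
\eqref{ball}, we find $\sigma_2(T)\le\sigma_1(S)+\frac16$. On the other hand,
\[
\sigma_1(S)\le\lambda(\phi\ge k),\qquad
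\sigma_2(T)>\tfrac13-\lambda(\psi\ge k).
\]
Hence $\lambda(\phi\ge k)+\lambda(\psi\ge k)>\frac16$. The ball \eqref{ball},
whose centre lies in $O$, therefore misses $\cM_k$.
\end{proof}

We now turn to Proposition \ref{dich}, beginning with the lemma on coin tossing.
Iterated majorities are a classical device in collective coin flipping
\cite{BeLi}, and the derived families below are familiar from the study of
Schreier-type families in Banach space theory. The members of $\cF$ may be
arbitrarily large, as for the family of all finite $F$ with $|F|\le\min F$,
together with the empty set.

\begin{lemma}\label{coin}
Let $\cF\subseteq G$ be compact as a subset of $C$, and let $\eps>0$. There are
disjoint clopen sets $U,V\subseteq C$, both of $\beta$-measure greater than
$\frac12-\eps$, such that $a\sd F\notin V$ for all $a\in U$ and $F\in\cF$.
\end{lemma}

\begin{proof}
Call a family $\cF\subseteq G$ \emph{harmless} if, for all $m$ and $\eps>0$,
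there is a function $f:C\to\{-1,1\}$ of mean zero, depending on finitely many
coordinates, all greater than $m$, whose exceptional set
\[
\{a:\ f(a\sd F)\ne f(a)\text{ for some }F\in\cF\}
\]
has measure less than $\eps$. The exceptional set is clopen. It suffices to show
that compact families are harmless: we then take $V=\{f=-1\}$, and for $U$ the
non-exceptional part of $\{f=1\}$. For $n\in\N$ put
\[
\cF^{(n)}=\{F\setminus[1,n]:\ F\in\cF,\ F\cap[1,n]\ne\emptyset\}.
\]

\noindent{\it Claim: If $\cF^{(n)}$ is harmless for all large $n$, then $\cF$ is
harmless.}

\medskip
Fix $m$, $\eps$ and an odd number $N$. Starting from a large $n_0\ge m$, choose
successively functions $f_1,\dots,f_N$ and integers $n_0<n_1<\dots<n_N$ as
follows. The function $f_i$ takes the values $\pm1$, has mean zero, and depends
only on the coordinates in $(n_{i-1},n_i]$. Its exceptional set for the family
$\cF^{(n_{i-1})}$ has measure less than $\eps/(2N)$.

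Let $a$ lie in none of these $N$ exceptional sets, and let $F\in\cF$ be
non-empty. If $n_i<\min F$, then clearly $f_i(a\sd F)=f_i(a)$. If
$\min F\le n_{i-1}$, then $F\setminus[1,n_{i-1}]\in\cF^{(n_{i-1})}$, and again
$f_i(a\sd F)=f_i(a)$. So $F$ changes at most one of the values $f_i(a)$. The
majority $f=\operatorname{sign}(f_1+\dots+f_N)$ is therefore unchanged unless
$|\sum_if_i(a)|=1$. The $f_i$ are independent fair signs. Hence $f$ has mean
zero, and the last event has probability less than $\eps/2$ if $N$ was chosen
large. This proves the claim.

\medskip
Suppose that the compact family $\cF$ is not harmless. Repeated use of the claim
gives $0=n_0<n_1<n_2<\cdots$ such that none of the iterated families
$\cF^{(n_1)(n_2)\cdots(n_k)}$ is harmless. In particular none is empty. So for
each $k$ some $F_k\in\cF$ meets all the intervals $(n_{i-1},n_i]$, $i\le k$. A
cluster point of $(F_k)$ belongs to $\cF$ and meets every one of these
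intervals. It is thus an infinite set, which contradicts $\cF\subseteq G$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dich}]\

\smallskip\noindent$\bullet$ \textit{Proof of \eqref{sep}.}
For $I\in\cI$, both marginals of the restriction of $Q^g$ to $I\times I$ equal
$\lambda|_I$. Hence $\theta_\#(\lambda|_I)$ is $G$-invariant and equals
$\lambda(I)\beta$. In other words, under $\lambda$ the map $\theta$ has law
$\beta$ and is independent of $\cI$.

By Lusin's theorem there is a compact set $K\subseteq X_0$ with
$\lambda(K^c)<\eps/2$ on which $\theta$ is continuous. As $c$ is lower
semi-continuous, the family
\[
\cF=\{\theta(x)\sd\theta(y):\ x,y\in K,\ c(x,y)\le r\}
\]
is compact, and by \eqref{C1} it is contained in $G$. Take $U,V$ from Lemma
\ref{coin}, applied with $\eps/2$, and put $A=K\cap\theta^{-1}(U)$ and
$B=K\cap\theta^{-1}(V)$. Then $c>r$ on $A\times B$ and on $B\times A$. By
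independence,
\[
\ov_\lambda(A,B)\ge\beta(U)\wedge\beta(V)-\lambda(K^c)>\tfrac12-\eps .
\]

\noindent$\bullet$ \textit{Proof of (iii)$\Rightarrow$(i).}
Choose $M$ such that $Z=\{d\lambda/d\gamma\le M\}$ has $\lambda(Z^c)<\frac18$.
Given $r$, apply \eqref{sep} with $c=d$ and $\eps=\frac14$. Then
$\ov_\lambda(A\cap Z,B\cap Z)\ge\frac18$. Since $\lambda|_Z\le M\gamma$, Lemma
\ref{coupling} gives $\ov_\gamma(A\cap Z,B\cap Z)\ge1/(8M)$. So
$\alpha(r)\ge1/(8M)$ for every $r$.

\medskip\noindent$\bullet$ \textit{Proof of (i)$\Rightarrow$(ii).}
By inner regularity there are $\eta>0$ and compact sets $A_n,B_n$ with
$\ov_\gamma(A_n,B_n)>\eta$ and $d>n2^n$ on $A_n\times B_n$. Choose an integer
$0\le j_n<2^n$ for which the layer $\{nj_n<d(\cdot,A_n)\le n(j_n+1)\}$ has
$\gamma$-measure at most $2^{-n}$, and put $E_n=\{d(\cdot,A_n)\le nj_n\}$. Then
$A_n\subseteq E_n$ and $B_n\subseteq E_n^c$, so $\ov_\gamma(E_n,E_n^c)>\eta$.

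Almost every point lies in only finitely many of the layers. If $x,y$ are both
outside the $n$-th layer and $d(x,y)\le n$, then $\I_{E_n}(x)=\I_{E_n}(y)$ by
the triangle inequality. Thus (ii) holds with $\lambda=\gamma$.

\medskip\noindent$\bullet$ \textit{Proof of (ii)$\Rightarrow$(iii).}
Expectations and norms refer to $\lambda$.

\medskip\noindent{\bf Step 1: asymptotic independence.}
If $(u_n)$ is uniformly bounded and eventually invariant, and $f$ is bounded,
then
\begin{equation}\label{indep}
\big\|\E[u_nf|\cI]-\E[u_n|\cI]\,\E[f|\cI]\big\|_1\to0 .
\end{equation}
Indeed, this norm equals $\int v_nf\,d\lambda$, where
$v_n=e_n(u_n-\E[u_n|\cI])$ for suitable $\cI$-measurable signs $e_n$. The
sequence $(v_n)$ is bounded and eventually invariant, and $\E[v_n|\cI]=0$. Let
$v$ be the weak limit in $L^2$ of a subsequence. By Mazur's lemma, $v$ is the
almost sure limit of convex combinations of $v_N,v_{N+1},\dots$, as
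$N\to\infty$. So $v$ takes equal values at related points of a set of full
measure, and therefore $v=\E[v|\cI]=0$. Hence $v_n\to0$ weakly, which gives
\eqref{indep}.

\medskip\noindent{\bf Step 2: fair signs.}
Put $u_n=\I_{E_n}-\I_{E_n^c}$ and $m_n=\E[u_n|\cI]$. Then
$\ov_\lambda(E_n,E_n^c)=\frac12\int(1-|m_n|)\,d\lambda$. So there is $q<1$ such
that the set $J\in\cI$ on which $|m_n|\le q$ infinitely often has positive
measure. Replace $\lambda$ by $\lambda(\cdot\,|\,J)$.

For $x\in J$, let $n_k(x)$ be the $k$-th index $n$ with $|m_n(x)|\le q$. The
functions $n_k$ are $\cI$-measurable, and $n_k\ge k$. Hence the sequence
$x\mapsto u_{n_k(x)}(x)$, extended by $1$ off $J$, is again eventually
invariant. Passing to it, we may assume that $|\E[u_n|\cI]|\le q$ for all $n$.

By \eqref{indep} we can choose, for each $j$, indices $j\le l_1<\dots<l_j$, one
after the other, such that the product $s_j=u_{l_1}\cdots u_{l_j}$ satisfies
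$\|\E[s_j|\cI]\|_1\le q^j+1/j$. The $\pm1$-valued sequence $(s_j)$ is eventually
invariant, say on the set $X_0$. Applying \eqref{indep} once more, we get
\begin{equation}\label{fair}
\|\E[s_jf|\cI]\|_1\to0\qquad\text{for every bounded }f.
\end{equation}

\noindent{\bf Step 3: finite cubes.}
Let $G_k$ be the set of subsets of $\{1,\dots,k\}$. We identify $X^{G_{k+1}}$
with $X^{G_k}\times X^{G_k}$, where the second factor corresponds to the sets
containing $k+1$. Starting from $\Lambda_0=\lambda$, we construct indices
$j_1<j_2<\cdots$ and finite measures $\Lambda_k$ on $X^{G_k}$ with the following
properties.
\begin{enumerate}
\item[(a)] For $\Lambda_k$-almost every family $(x_a)_{a\in G_k}$, its points
lie in $X_0$ and are mutually related, and for $i\le k$ we have
$s_{j_i}(x_a)=1$ if and only if $i\in a$.
\item[(b)] The sum of the two marginals of $\Lambda_{k+1}$ on $X^{G_k}$ is
dominated by $\Lambda_k$.
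\item[(c)] $2^k\|\Lambda_k\|>\frac12$.
\end{enumerate}
Suppose that $\Lambda_k$ has been found. By (b), the law of $x_\emptyset$ under
$\Lambda_k$ is $f\lambda$ for some $0\le f\le1$. Let $\Lambda^\pm_j$ be the
restriction of $\Lambda_k$ to the families on which $s_j$ is identically $\pm1$,
and let $f_j^\pm\lambda$ be the law of $x_\emptyset$ under $\Lambda_j^\pm$. On
almost every family, $s_j$ is constant for all large $j$. Therefore
$\|f_j^\pm-\frac12(1\pm s_j)f\|_1\to0$, and \eqref{fair} gives
$\E[f_j^\pm|\cI]\to\frac12\E[f|\cI]$ in $L^1$.

By Lemma \ref{coupling} there are partial transports $\varrho_j$ from
$f_j^-\lambda$ to $f_j^+\lambda$ with $\|\varrho_j\|\to\frac12\|\Lambda_k\|$.
Choose $j=j_{k+1}$, larger than the previous indices, with
$2^{k+1}\|\varrho_j\|>\frac12$, and put
\[
\Lambda_{k+1}=\int\Lambda_j^-(\,\cdot\,|\,x_\emptyset=x)\otimes
\Lambda_j^+(\,\cdot\,|\,x_\emptyset=y)\ d\varrho_j(x,y).
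\]
The marginals of this measure are dominated by $\Lambda_j^-$ and $\Lambda_j^+$,
and (a)--(c) follow.

\medskip\noindent{\bf Step 4: passage to the limit.}
Put $\theta(x)=\{k:s_{j_k}(x)=1\}$, so that \eqref{C1} holds. For $g\in G_k$ let
\[
\lambda_k=\sum_{a\in G_k}(x_a)_\#\Lambda_k,\qquad
Q_k^g=\sum_{a\in G_k}(x_a,x_{a\sd g})_\#\Lambda_k .
\]
Both marginals of $Q^g_k$ equal $\lambda_k$. By (b) these measures decrease in
$k$, so they converge in norm to measures $\lambda_\infty\le\lambda$ and $Q^g$.
By (c), $\|\lambda_\infty\|\ge\frac12$. By (a), $Q^g_k$ is carried by related
pairs for which $\theta(y)$ and $\theta(x)\sd g$ agree in the first $k$ digits.
Since $Q^g\le Q^g_k$ for all large $k$, we obtain \eqref{C2}. After
normalization, $\lambda_\infty$ carries a cube.
\end{proof}

\section{The duality theory on concentrated spaces}\label{s4}

Throughout this section the space is concentrated, $\mu,\nu\ll\gamma$, and $c$
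is a Borel cost with a finite plan $\pi_0$. We assume that we are in one of two
cases:
\begin{description}
\item[(A)] $\{c<\infty\}=R$;
\item[(B)] $\gamma$ is ergodic and $\{c<\infty\}\supseteq R$.
\end{description}
In both cases some plan $\pi_1\in\Pi(\mu,\nu)$ is carried by $R$. In case (A) we
take $\pi_0$, and in case (B) we use Lemma \ref{coupling}. All these assumptions
persist when a bounded non-negative Borel function is added to $c$. We write
$D(c)$ to indicate the cost.

\begin{proposition}\label{closed}
Let $f_n\ge0$ be bounded Borel functions on $X\times X$ which decrease pointwise
to $0$. There are Borel functions $\phi,\psi:X\to[-\infty,\infty)$ with
\[
\phi\oplus\psi\le c,\qquad
\int\phi\oplus\psi\,d\pi_0\ge\lim_{n\to\infty}D(c+f_n).
\]
Consequently, by \eqref{trunc}, dual optimizers exist and
$D(c+f_n)\downarrow D(c)$.
\end{proposition}

We first explain how this closes the duality gap. The argument is a direct form
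of the capacitability method of Kellerer \cite{Kell}; compare also \cite{BNT}.

\begin{proposition}\label{nogap}
We have $P=D$.
\end{proposition}

\begin{proof}
There is a finer Polish topology on $X\times X$, with the same Borel sets, for
which $c:X\times X\to[0,\infty]$ is continuous \cite[Theorem 13.11]{Kech}. Fix a
complete metric for it and a dense sequence. Let $N_{j,n}$ be the complement of
the union of the balls of radius $1/j$ around the first $n$ points of this
sequence. Then $N_{j,n}\downarrow\emptyset$ as $n\to\infty$.

Fix a real number $v>D(c)$. Applying Proposition \ref{closed} repeatedly, we
find sets $N_j=N_{j,n_j}$ such that
\[
D\Big(c+\sum_{j\le k}j\,\I_{N_j}\Big)<v\qquad\text{for all }k.
\]
Kellerer's duality theorem for bounded Borel costs now gives plans
$\varrho_k\in\Pi(\mu,\nu)$ with
\[
\int\Big(c\wedge k+\sum_{j\le k}j\,\I_{N_j}\Big)\,d\varrho_k<v .
\]
In particular $\varrho_k(N_j)<v/j$ for $k\ge j$. Hence, for each $\eps>0$, there
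is a finite union of $\eps$-balls which has mass at least $1-\eps$ under every
$\varrho_k$. So $(\varrho_k)$ is tight for the finer topology. Let $\pi$ be a
weak cluster point. It belongs to $\Pi(\mu,\nu)$, since the coordinate maps are
continuous. It satisfies $\int c\wedge m\,d\pi\le v$ for all $m$, since
$c\wedge m$ is bounded and continuous. Thus $P\le v$.
\end{proof}

Concentration enters the proof of Proposition \ref{closed} only through the
following lemma.

\begin{lemma}\label{tight}
Let $\phi_n,\psi_n$ be bounded Borel functions with $\phi_n\oplus\psi_n\le c$
and $\int\phi_n\,d\mu+\int\psi_n\,d\nu\ge0$. There are bounded $\cI$-measurable
functions $b_n$, constant in case (B), such that $(\phi_n-b_n)$ is bounded in
$\mu$-probability and $(\psi_n+b_n)$ is bounded in $\nu$-probability.
\end{lemma}

\begin{proof}
Let $b_n$ be a conditional median of $\phi_n$ given $\cI$ under $\mu$; in case
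(B) let it be an ordinary median. Passing to $\phi_n-b_n$ and $\psi_n+b_n$ does
not alter $\phi_n\oplus\psi_n$ on $\{c<\infty\}$, so we may assume $b_n=0$. The
hypotheses give
\begin{equation}\label{L1}
\int|\phi_n\oplus\psi_n|\,d\pi_0\le2\int c\,d\pi_0 .
\end{equation}
It is therefore enough to show that $(\phi_n)$ is bounded in probability.

Suppose it is not. After passing to a subsequence, there is $\eta>0$ such that,
for each $n$, one of the sets $\{\phi_n>n2^{n+1}\}$ and $\{\phi_n<-n2^{n+1}\}$
has $\mu$-measure at least $\eta$. Divide the corresponding interval
$[0,n2^{n+1}]$ or $[-n2^{n+1},0]$ into $2^n$ equal pieces. The midpoint $r_n$ of
one of them satisfies
\begin{equation}\label{window}
\mu(|\phi_n-r_n|<n)\le2^{-n}.
\end{equation}
Put $E_n=\{\phi_n>r_n\}$ and $F_n=\{-\psi_n>r_n\}$. As $0$ is a conditional
median, one of $E_n,E_n^c$ has measure at least $\eta$ and conditional
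probability at most $\frac12$. Hence $\ov_\mu(E_n,E_n^c)\ge\eta$. We show that a
subsequence of $(E_n)$ is eventually invariant for $\mu$, which contradicts
Proposition \ref{dich}.

By \eqref{L1} and \eqref{window}, the $\pi_0$-probability that
$\I_{E_n}(x)\ne\I_{F_n}(y)$ tends to zero. So $\mu(E_n)-\nu(F_n)\to0$. By
\eqref{window}, the set $X_1$ of points $x$ with $|\phi_n(x)-r_n|\ge n$ for all
large $n$ has full $\mu$-measure. Let $x\in X_1$ and let $y$ be any point related
to $x$. Since $-\psi_n(y)\ge\phi_n(x)-c(x,y)$ and $c(x,y)<\infty$, we have
\begin{equation}\label{oneway}
x\in E_n\ \Rightarrow\ y\in F_n\qquad\text{for all large }n.
\end{equation}
Thus $\pi_1(E_n\times F_n^c)\to0$. Comparing marginals, also
$\pi_1(E_n^c\times F_n)\to0$.

Pass to a subsequence along which the latter numbers are summable. For every $x$
in a Borel set $X_0\subseteq X_1$ of full measure there is then a related point
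$y$ such that $y\in F_n\Rightarrow x\in E_n$ for all large $n$. If $x'\in X_0$
is related to $x$, it is related to $y$, and \eqref{oneway} yields
\[
x'\in E_n\ \Rightarrow\ y\in F_n\ \Rightarrow\ x\in E_n
\qquad\text{for all large }n.
\]
Exchanging $x$ and $x'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{closed}]
Put $c_n=c+f_n$ and $v=\lim_nD(c_n)$, which is finite. Choose bounded Borel
functions with $\phi_n\oplus\psi_n\le c_n$ whose values
$\int\phi_n\oplus\psi_n\,d\pi_0$ are non-negative and tend to $v$. By Lemma
\ref{tight}, applied to $c_1$, we may assume that both sequences are bounded in
probability.

Such sequences need not have convergent convex combinations, so we average their
distributions instead, as in the Koml\'os-type theorems for Young measures
\cite{Bald}. For each $n$, regard the indicators $\I_{\{\phi_n\le q\}}$ and
$\I_{\{-\psi_n\le q\}}$, with $q$ rational, as one vector in a sum of copies of
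$L^2(\mu)$ and $L^2(\nu)$ with summable weights. Mazur's lemma gives finitely
supported probability vectors $(p_{N,n})_{n\ge N}$ such that the averages of all
these indicators converge almost surely as $N\to\infty$. By boundedness in
probability, the limits tend almost surely to $0$ and $1$ as $q\to-\infty$ and
$q\to\infty$. Hence there are Borel sets $X',Y'$ with $\mu(X')=\nu(Y')=1$ such
that the measures
\[
\sum_{n\ge N}p_{N,n}\,\delta_{\phi_n(x)},\qquad
\sum_{n\ge N}p_{N,n}\,\delta_{-\psi_n(y)}
\]
converge weakly to probability measures on $\R$, for $x\in X'$ and $y\in Y'$.

Denote their left-continuous quantile functions by $\Phi_N(x,t)$ and
$\Xi_N(y,t)$, $0<t<1$, and those of the limits by $\Phi(x,t)$ and $\Xi(y,t)$.
These functions are jointly Borel. Since $\phi_n(x)\le-\psi_n(y)+c_N(x,y)$ for
all $n\ge N$, we have
\[
\Phi_N(x,t)-\Xi_N(y,t)\le c_N(x,y).
\]
For fixed $x\in X'$ and $y\in Y'$, the quantiles converge for all but countably
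many $t$. By left-continuity,
\[
\Phi(x,t)-\Xi(y,t)\le c(x,y)\qquad\text{for all }x\in X',\ y\in Y',\ 0<t<1.
\]
The integral of a quantile function is the mean of its distribution. So Fatou's
lemma, applied to the non-negative functions $c_N-\Phi_N+\Xi_N$, gives
\begin{align*}
\int_0^1\!\!\int(c-\Phi+\Xi)\,d\pi_0\,dt
&\le\liminf_{N\to\infty}
\int\Big(c_N-\sum_{n\ge N}p_{N,n}\,\phi_n\oplus\psi_n\Big)\,d\pi_0\\
&=\int c\,d\pi_0-v .
\end{align*}
For some $t$ the inner integral on the left is at most $\int c\,d\pi_0-v$. Take
$\phi=\Phi(\cdot,t)$ on $X'$ and $\psi=-\Xi(\cdot,t)$ on $Y'$, and let these
functions equal $-\infty$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (i), and consider a problem of type (A) or (B). By Propositions
\ref{closed} and \ref{nogap} we have $P=\Drel=D$, and there are dual optimizers
$\phi,\psi$. For an optimal plan $\pi$ we get $\int(c-\phi\oplus\psi)\,d\pi=0$,
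so $\pi$ is strongly cyclically $c$-monotone.

For any finite plan $\pi_0$, the function $\phi\oplus\psi$ is integrable with
integral $P$, and it is the $L^1(\pi_0)$-limit of $\phi^M\oplus\psi^M$. If
$P^{(\pi_0)}=P$, it is therefore a regular optimizer. This proves (ii)--(vi) and
the last assertion of the theorem. Assertion (vii) follows by taking $c=d$.

If (i) fails, then some $\lambda\ll\gamma$ carries a cube, by Proposition
\ref{dich}. Proposition \ref{transplant} refutes (ii), (iii), (v) and (vi), and
Proposition \ref{noatt} refutes (iv) and (vii).
\end{proof}

\section{Some infinite-dimensional spaces}\label{s5}

We say that \emph{the duality theory holds} if the equivalent conditions of
Theorem \ref{main} are satisfied. Our first criterion covers every space with a
transport--entropy inequality for $d$ or $d^2$; see \cite{GoLe} for examples.

\begin{corollary}
Suppose that every probability measure with bounded density with respect to
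$\gamma$ can be transported to $\gamma$ at finite cost for $d$. Then $\gamma$ is
ergodic and the duality theory holds.
\end{corollary}

\begin{proof}
If $I\in\cI$ has positive measure, then $\gamma(\cdot\,|\,I)$ can be coupled to
$\gamma$ within $R$, so $\gamma(I)=1$. Suppose that there are compact sets
$A_n,B_n$ of measure at least $\eps$ and at distance at least $n$. Put
$f_n=d(\cdot,A_n)\wedge n$, so that $|f_n(x)-f_n(y)|\le d(x,y)$. By hypothesis,
the sequence $f_n-\int f_n\,d\gamma$ has bounded integrals against each bounded
probability density. It is thus weakly bounded, hence bounded, in $L^1(\gamma)$.
But its $n$-th term has norm at least $\eps n$, a contradiction.
\end{proof}

\begin{corollary}
Let $\gamma$ be a centred Gaussian measure on a separable Banach space $X$, with
Cameron--Martin space $H$. Let $\|\cdot\|_V:X\to[0,\infty]$ be a lower
semi-continuous extended norm whose domain of finiteness $V$ meets $H$ in a
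dense subspace of $H$, and put $d(x,y)=\|x-y\|_V$. The duality theory holds if
and only if $H\subseteq V$.
\end{corollary}

\begin{proof}
The Gaussian zero-one law shows that $\gamma$ is ergodic \cite{Boga}. If
$H\subseteq V$, then $\|\cdot\|_V$ is a finite lower semi-continuous norm on
$H$, hence continuous, and the Gaussian isoperimetric inequality \cite{Boga}
gives concentration.

If $h\in H\setminus V$, the Hahn--Banach theorem gives $\ell_n\in X^*$ with
$|\ell_n|\le\|\cdot\|_V$ and $\ell_n(h)\to\infty$. The standard deviation $s_n$
of $\ell_n$ is at least $\ell_n(h)/\|h\|_H$. The sets $\{\ell_n\ge s_n\}$ and
$\{\ell_n\le-s_n\}$ have a fixed positive measure, and their distance is at
least $2s_n\to\infty$.
\end{proof}

In particular, on Wiener space, \emph{every} Borel cost which is finite whenever
$x-y\in H$ has dual optimizers and no duality gap, for all absolutely continuous
marginals admitting a finite plan. For the action
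$\int_0^1|\dot x-\dot y|^p\,dt$ with $1<p<\infty$, dual optimizers exist for all
such marginals if and only if $p\le2$.

\medskip

Next let $(S,\varrho)$ be a complete separable metric space. A probability
measure $m$ on $S$ satisfies the \emph{Poincar\'e inequality} if, for some
constant $\kappa$, we have
$\operatorname{Var}_m(f)\le\kappa\int|\nabla^-f|^2\,dm$ for all Lipschitz
functions $f$, where $|\nabla^-f|$ is the descending slope.

\begin{corollary}
Let $X=S^{\N}$, $\gamma=m^{\otimes\N}$ and
$d(x,y)^2=\sum_i\varrho(x_i,y_i)^2$. The duality theory holds if and only if $m$
satisfies the Poincar\'e inequality.
\end{corollary}

\begin{proof}
By Kolmogorov's zero-one law, $\gamma$ is ergodic. Equip $S^N$ with the
$\ell^2$-distance $d_N$. By the theorems of Gromov--Milman and of
Gozlan--Roberto--Samson \cite[Theorems 1.6 and 1.7]{GRS}, the Poincar\'e
inequality holds if and only if there is a function $\alpha_0(r)\to0$ with the
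following property: for all $N$, the $r$-neighbourhood of any set of
$m^{\otimes N}$-measure at least $\frac12$ has measure at least $1-\alpha_0(r)$.

If $X$ is concentrated, cylinder sets show that $\alpha_0=\alpha$ has this
property. Conversely, let $\alpha_0$ be given, and let $A,B\subseteq X$ be
non-empty compact sets with $d>2r$ on $A\times B$. By compactness, their
projections $A',B'$ to some $S^N$ are at a distance $\delta>2r$. One of the sets
$\{d_N(\cdot,A')\le\delta/2\}$ and $\{d_N(\cdot,A')\ge\delta/2\}$ has measure at
least $\frac12$, and its $r$-neighbourhood misses $B'$ or $A'$, respectively.
Hence $\alpha(2r)\le\alpha_0(r)$.
\end{proof}

\begin{corollary}
Let $X$ be the space of locally finite point configurations in $\R^n$, counted
with multiplicity and equipped with the vague topology. Let $\gamma$ be the law
of the Poisson process of intensity one, and let $d^2$ be the infimum, over
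matchings of two configurations, of the sum of the squared displacements. Then
all the assertions of Theorem \ref{main} fail. In particular, there are
$\mu,\nu\ll\gamma$ at finite quadratic transport cost which have no dual
optimizers for the cost $d^2$.
\end{corollary}

\begin{proof}
The distance $d$ is lower semi-continuous \cite{RoSc}. Permuting the contents of
finitely many unit cubes of the integer grid leads to a related configuration,
so $\gamma$ is ergodic by the Hewitt--Savage law.

Put $f_L(x)=\sum_{p\in x}(L-|p|)_+$. As $L\to\infty$, this variable is
asymptotically normal, with standard deviation $s_L$ proportional to
$L^{1+n/2}$. For a suitable constant $\kappa$, the set $Z_L$ of configurations
with at most $\kappa L^n$ points in the ball of radius $L$ has probability
tending to one. The Cauchy--Schwarz inequality gives
\[
|f_L(x)-f_L(y)|\le(2\kappa L^n)^{1/2}\,d(x,y),\qquad x,y\in Z_L .
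\]
So the two sets $Z_L\cap\{\pm(f_L-\E f_L)\ge s_L\}$ have measures bounded away
from zero, while their distance is at least a constant times $L$.
\end{proof}

We close with the question (CC) of \cite{BLS}: is every finite, cyclically
$c$-monotone plan optimal? Concentration is necessary for a positive answer in
all admissible problems. To see this, replace $\bar c$ by $(1-w)_+$ in the proof
of Proposition \ref{transplant}. As $w$ sums to zero around cycles, the identity
plan is cyclically monotone. It costs $1$, whereas the lift of $\tau$ costs $0$.

Concentration is not sufficient, however, so (CC) cannot be added to the list in
Theorem \ref{main}. Consider the free part of the Bernoulli shift of the free
group $F_2$, with the word distance along orbits. This space is concentrated,
because the action has a spectral gap. Let $\chi:F_2\to\Z$ be the homomorphism
which maps both generators to $1$, and put $c(x,gx)=(1-\chi(g))_+$. The identity
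plan is again cyclically monotone and costs $1$, while the transport by a
generator costs $0$.

\end{document}
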